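# Context-Balanced Online Uniform Sampling: The Optimal Competitive Ratio Has Exponent $(1-\epsilon)/(1+\epsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online uniform sampling* (OUS), a treatment budget is spread over an unknown number of risk times. Uniformity is wanted so that the treated times reflect the contexts the patient was in. We ask how much of the budget can be spent when this goal is imposed directly and the algorithm may look at the contexts. Each risk time carries a vector in the unit ball of a Hilbert space, and the number of risk times is only known to lie in $[L,U]$. The mean treated context must end within $\epsilon$ of the overall mean. For every $\epsilon\in(0,1)$ and every dimension at least two, we show that the optimal competitive ratio is $\Theta\big((L/U)^{(1-\epsilon)/(1+\epsilon)}\big)$, with explicit constants that tend to $1$ as $\epsilon\to0$. A deterministic closed-form rule attains this rate using past contexts only. No randomized algorithm improves on it, even if it knows all contexts in advance. Algorithms that ignore the contexts have a strictly worse exponent, which we also determine.

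## 1 Introduction

A digital health application may send a patient only a few interventions per day, and only when the patient is at risk. The number of risk times is unknown until the day ends. Liu, Gan, Keyvanshokooh and Murphy [1] formalized this as the OUS problem. Their objective rewards spending the budget and penalizes variation in the treatment probabilities.

Equal probabilities serve a further purpose. As Meng et al. [3] explain for the HeartSteps trial, they make each context, such as being stressed, receive treatment in proportion to how often it occurs. Many contexts, however, are recorded by the same sensors that detect risk. This raises a question: *how much of the budget can be spent if the algorithm watches the contexts and only has to keep the treated times representative of them?*

**Contributions.** **First**, we answer this question up to constants that depend only on the tolerance $\epsilon$. In any dimension at least two, the optimal competitive ratio $\gamma^*$ satisfies
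$$
e^{-3\kappa}\,(L/U)^{a}\;\le\;\gamma^*\;\le\;(1+\eta)\,(L/U)^{a},
$$
where, throughout the paper,
$$
a=\frac{1-\epsilon}{1+\epsilon},\qquad \kappa=\frac{1-a}{1-\epsilon^2},\qquad \eta=\epsilon\sqrt{\frac{1+a}{a}} .
$$
Both $\kappa$ and $\eta$ are $O(\epsilon)$ as $\epsilon\to0$. At $\epsilon=0.1$, for example, $\gamma^*$ lies between $0.57$ and $1.15$ times $(L/U)^{9/11}$, for all $L$ and $U$. Our algorithm is also optimal up to constants at each value of the unknown horizon separately.

**Second**, we determine the value of observing the contexts. Algorithms that ignore them have a strictly larger exponent for every $\epsilon$. At $\epsilon=1/2$ it is $1/2$, compared with $a=1/3$. Past contexts suffice for the entire improvement in the exponent.

**Outline.** Section 2 states the problem. Section 3 gives the algorithm and the matching impossibility result. Section 4 treats prediction intervals, including wrong ones, and Section 5 treats context-blind algorithms. All proofs are in the appendices.

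### 1.1 Related Work

**Online Uniform Sampling.** Liao et al. [2] proposed a forecast-based heuristic, which Meng et al. [3] evaluated in a trial. Liu et al. [1] gave the first competitive guarantees, with and without a prediction interval. We use their model of the budget, the horizon and the interval. Their guarantees concern a penalty on the probabilities alone, so their ratios are not directly comparable with ours (see Remark 3.5). Balseiro, Kroer and Kumar [4] study resource allocation with a horizon in $[L,U]$ and stationary requests, where the loss is only logarithmic in $U/L$.

**Representative Samples of a Stream.** Small representative samples can be maintained if selected points may later be discarded, as in reservoir methods [5, 6], or reweighted, as in online row sampling [7]. A treatment that a patient has received can be neither withdrawn nor reweighted. Online thinning [8] makes irrevocable unweighted choices, but for i.i.d. input. Sequential balanced designs [9, 10] steer assignments by the current imbalance, as we do, but they treat a fixed fraction of the units. To our knowledge, the rate at which that fraction can decay on an adversarial stream has not been determined before.

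**Robust Control.** Our analysis borrows two classical ideas. The potential function is a storage function in the sense of Willems [11]. The hard instance drives a linear filter at its peak frequency, as in $H_\infty$ theory [12]. No theorem from that literature is needed.

## 2 Problem Framework

The algorithm is given a budget $b>0$, a tolerance $\epsilon\in(0,1)$, and integers $L,U$ with $b<L\le U$. An adversary chooses the number of risk times $\tau^*\in[L,U]$ and contexts $x_1,x_2,\dots$ in the unit ball of a real Hilbert space $\mathcal H$. At each risk time $i\le\tau^*$, the algorithm sees $x_i$ and outputs a treatment probability $p_i\in(0,1)$. It does not know whether another risk time will follow. Write
$$
S_n=\sum_{i\le n}p_i,\qquad \mu_n=\frac1n\sum_{i\le n}x_i,\qquad \nu_n=\frac1{S_n}\sum_{i\le n}p_ix_i
$$
for the budget spent, the mean context, and the mean treated context.

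### 2.1 Context-Balanced OUS as an Online Optimization Problem

We consider the problem
$$
\Big\{\max\ \mathbb E[S_{\tau^*}]\ :\quad \mathbb E[S_{\tau^*}]\le b,\quad 
\Big\|\mathbb E\sum_{i\le\tau^*}p_i(x_i-\mu_{\tau^*})\Big\|\le\epsilon\,\mathbb E[S_{\tau^*}]\Big\}, \tag{1}
$$
where expectations are over the randomness of the algorithm. The first constraint is the soft budget of [1]. We call the second one *balance*. For a deterministic algorithm it reads $\|\mu_{\tau^*}-\nu_{\tau^*}\|\le\epsilon$. For a randomized algorithm it is weaker than requiring this almost surely, which makes our impossibility results stronger.

**Remark 2.1.** The context may be a scaled covariate vector or the feature vector of a kernel bounded by $1$. In the second case, $\|\mu_n-\nu_n\|$ is the maximum mean discrepancy [13] between all risk times and treated risk times. Our algorithm uses only inner products, so it covers both cases.

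### 2.2 Offline Clairvoyant and Competitive Ratio

A clairvoyant who knows $\tau^*$ sets $p_i=b/\tau^*$. This spends $b$ with no imbalance, so the offline optimum is $b$.

**Definition 2.2.** An algorithm is *feasible* if it meets both constraints in (1) for every context sequence and every $\tau^*\in[L,U]$. It is *$\gamma$-competitive* if it is feasible and $\mathbb E[S_{\tau^*}]\ge\gamma b$ on all these instances.

### 2.3 With Learning Augmentation

Without a prediction, we know only that $b<\tau^*\le T$, where $T$ is the number of decision points in the period. We then take $[L,U]=[\lfloor b\rfloor+1,T]$. With learning augmentation, $[L,U]$ is a predicted subinterval. Following [1], an algorithm is *$\lambda$-consistent* if it is $\lambda$-competitive when $L=U$. It is *$\gamma$-robust* if it is $\gamma$-competitive for every prediction interval containing $\tau^*$.

## 3 Feedback Algorithm

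Our algorithm sets $p_{n+1}=\rho_nS_n/n$ for a factor $\rho_n\in(0,1]$. The choice $\rho_n=1$ is uniform sampling. A constant factor $\rho$ makes $S_n$ grow like $n^\rho$, and slower growth lets the algorithm start from a larger probability.

The following heuristic, which the proofs do not use, explains the exponent. With a constant factor and in logarithmic time, the means obey $\dot\mu=x-\mu$ and $\dot\nu=\rho(x-\nu)$. A unit context rotating at frequency $\omega$ produces a steady imbalance of
$$
\frac{(1-\rho)\,\omega}{\sqrt{(1+\omega^2)(\rho^2+\omega^2)}} .
$$
This peaks at $\omega=\sqrt\rho$ with value $(1-\rho)/(1+\rho)$, which equals $\epsilon$ when $\rho=a$.

The constant factor $a$ is not itself feasible, because abrupt changes of context cause larger imbalances (Section 5). The main task is to remove these by feedback without increasing the exponent.

Let $z_n=(\mu_n-\nu_n)/\epsilon$ be the normalized imbalance, and let $g_0=(1-\epsilon)^2/4$. For $\|\nu\|\le1$ and $\|z\|\le1$, define the *gain*
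$$
G(\nu,z)=\max\Big\{g_0,\ \frac{1-\epsilon-\langle\nu,z\rangle}{2-\|z\|^2}\Big\}\in[g_0,2].
$$
For $\|z\|>1$, put $G(\nu,z)=G(\nu,z/\|z\|)$.

> **Algorithm 1: Context-Balanced Online Algorithm**
>
> **Input:** $b$, $\epsilon$, $[L,U]$, and one of the two subroutines below. Set $C=3$ for Subroutine 1 and $C=15$ for Subroutine 2.
>
> 1. Let $\mathcal X(L,U)=\max\{L/U,\ e^{-C\kappa}(L/U)^a\}$. Output $p_i=\mathcal X(L,U)\,b/L$ at the risk times $i\le L$.
> 2. For $n=L,L+1,\dots$, when risk time $n+1$ arrives:
>    - If $S_n<e^{-5\kappa}S_L(n/L)^a$, set $\rho_n=1$ (a *catch-up step*).
>    - Otherwise obtain $g_n$ from the subroutine and set $\rho_n=g_n/(g_n+\epsilon)$ (a *feedback step*).
>    - Output $p_{n+1}=\rho_nS_n/n$.
>
> **Subroutine 1 (uses the current context).** Return any $g\in[g_0,2]$ that solves the scalar equation $g=G(\nu_{n+1},z_{n+1})$. The right side is evaluated at the state that the choice $g_n=g$ would produce.
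>
> **Subroutine 2 (uses past contexts only).** Return $g_n=\dfrac{n\,G(\nu_n,z_n)+1}{n+1}$.

At zero imbalance, $G=(1-\epsilon)/2$, which corresponds to the factor $a$. The floor $g_0$ corresponds to the factor $a^2$, so no probability falls below $a^2$ times the running average.

We first establish feasibility.

**Lemma 3.1.** *Algorithm 1 is well defined with either subroutine. On every context sequence:*

*(a) $p_n\in(0,1)$ and $\|\mu_n-\nu_n\|\le\epsilon$ for all $n\ge1$;*

*(b) $e^{-6\kappa}(n/L)^a\le S_n/S_L\le e^{C\kappa}(n/L)^a$ for all $n\ge L$;*

*(c) $S_U\le b$.*

These statements hold for each sequence, so they remain true when contexts react to earlier treatments.

**Theorem 3.2.** *In every Hilbert space, Algorithm 1 is $\mathcal X(L,U)$-competitive. Moreover, for every $\tau^*\in[L,U]$,*
$$
S_{\tau^*}\ \ge\ e^{-(C+6)\kappa}\,(\tau^*/U)^a\,b .
$$

The converse rests on a single context sequence that forces spending to grow.

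**Lemma 3.3.** *For every integer $m\ge1$, there is a sequence $x_1,x_2,\dots$ in the unit disc of $\mathbb R^2$ with the following property. Suppose nonnegative numbers $p_i$ satisfy $\|\sum_{i\le n}p_i(x_i-\mu_n)\|\le\epsilon S_n$ for all $n\in[m,N]$. Then*
$$
S_N\ \ge\ \frac{(N/m)^a}{1+\eta}\,S_m .
$$

**Theorem 3.4.** *Let $\dim\mathcal H\ge2$. For each $\tau^*\in[L,U]$, there is a context sequence on which every feasible randomized algorithm has*
$$
\mathbb E[S_{\tau^*}]\le(1+\eta)(\tau^*/U)^a\,b .
$$
*This holds even if the algorithm is given $x_1,\dots,x_U$ in advance. In particular, no competitive ratio exceeds $(1+\eta)(L/U)^a$.*

**Remark 3.5.** The objective of [1] is the budget spent minus a nonnegative penalty, and it admits competitive ratios that do not decay with $T$. Any algorithm with such a ratio spends a fixed fraction of $b$ for every $\tau^*$. By Theorem 3.4, for fixed $b$ and large $T$, it cannot be balanced at any fixed tolerance $\epsilon<1$. A horizon-free ratio for that objective is therefore incompatible with worst-case representativeness.

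## 4 Learning-Augmented Algorithm

Given a prediction interval, we run Algorithm 1 with that interval as input. The algorithm is defined for all $n$, so it can continue when the prediction turns out to be wrong.

**Theorem 4.1.** *Algorithm 1 is $1$-consistent and $\mathcal X(\lfloor b\rfloor+1,T)$-robust. It remains balanced when $\tau^*\notin[L,U]$, and for $\tau^*>U$ it spends at most $e^{C\kappa}(\tau^*/U)^ab$.*

*Conversely, let $\dim\mathcal H\ge2$. Suppose a $\lambda$-consistent algorithm is given a prediction with $L=U$ and remains balanced for all $\tau^*\in[U,N]$. Then on some context sequence $\mathbb E[S_N]\ge\lambda(N/U)^ab/(1+\eta)$.*

Thus $a$ is also the optimal exponent for the overspending caused by an underestimate of $\tau^*$.

## 5 Comparison with Context-Blind Algorithms

An algorithm is *context-blind* if its probabilities do not depend on the contexts. The algorithms of [1] are of this kind. So is the constant benchmark $p_i=b/U$, which is feasible and has ratio $L/U$.

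A context-blind algorithm is balanced at time $n$ on all sequences exactly when its expected probabilities satisfy
$$
\sum_{i\le n}\Big|\frac{p_i}{S_n}-\frac1n\Big|\le\epsilon . \tag{2}
$$
The left side is the mean absolute deviation used in [3], divided by the mean probability. The next theorem therefore also gives the optimal rate for OUS under that measure of uniformity.

**Theorem 5.1.** *Let $\dim\mathcal H\ge1$, and let $a_0\in(0,1)$ be the unique solution of*
$$
2(1-a_0)\,a_0^{\,a_0/(1-a_0)}=\epsilon .
$$
*The optimal competitive ratio of randomized context-blind algorithms lies between $(L/U)^{a_0}$ and $2e\,(L/U)^{a_0}$. Moreover, $a_0>a$ for every $\epsilon\in(0,1)$.*

The table lists the exponent of $L/U$ in each ratio. Smaller is better.

| Algorithm | $\epsilon\to0$ | $\epsilon=0.1$ | $\epsilon=1/2$ | $\epsilon\to1$ |
|---|---|---|---|---|
| Constant $b/U$ | $1$ | $1$ | $1$ | $1$ |
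| Best context-blind | $1-\frac e2\epsilon+o(\epsilon)$ | $0.873$ | $1/2$ | $0.227$ |
| Algorithm 1 (optimal) | $1-2\epsilon+o(\epsilon)$ | $0.818$ | $1/3$ | $0$ |

These are worst-case rates, and their separation matters when $U/L$ is large. We have not evaluated the algorithms on trial data.

**Conclusion and Future Works.** Keeping treated times representative at an unknown stopping time forces spending to grow like $n^{(1-\epsilon)/(1+\epsilon)}$. A simple feedback rule achieves this growth in every dimension. The hard instance uses a two-dimensional disc of contexts. For smaller context sets, such as one scalar covariate or a fixed number of categories, our algorithmic guarantee still holds, but we have not determined the optimal exponent.

## A Proof for Algorithm 1

*Step $n$* is the choice of $p_{n+1}$. Within a step, unprimed quantities refer to time $n$ and primed ones to time $n+1$, and $x=x_{n+1}$. Write $\rho(g)=g/(g+\epsilon)$. We repeatedly use $\|\nu_n\|\le1$ and
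$$
\epsilon\le1-a\le\kappa,\qquad g_0+\epsilon=\frac{(1+\epsilon)^2}{4}\ge\frac14,\qquad \rho(g_0)=a^2 .
$$
Both subroutines return a value in $[g_0,2]$, so $\rho_n\in[a^2,1]$.

The definitions give $\mu'-\mu=\frac1n(x-\mu')$ and $\nu'-\nu=\frac{\rho_n}{n}(x-\nu')$. In a catch-up step, it follows that $z'=\frac n{n+1}z$. In a feedback step with gain $g$,
$$
\nu'-\nu=\frac gn\cdot\frac{x-\nu'}{g+\epsilon},\qquad 
z'-z=\frac1n\Big(\frac{x-\nu'}{g+\epsilon}-z'\Big). \tag{3}
$$

### A.1 Proof of Lemma 3.1(a): Balance Constraint

The map $g\mapsto G(\nu',z')$ is continuous from $[g_0,2]$ to itself, so the equation in Subroutine 1 has a solution. Since $0<\rho_n\le1$, the average $S_n/n$ is nonincreasing. Hence $0<p_n\le S_L/L\le b/L<1$.

For $n\le L$ we have $z_n=0$. We assume $\|z\|\le1$ and show that $\|z'\|\le1$. This is immediate for a catch-up step.

**Subroutine 1.** Suppose $\|z'\|>1$, and let $u=z'/\|z'\|$. Since $g=G(\nu',u)$,
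$$
g+\epsilon\ge1-\langle\nu',u\rangle\ge\langle x-\nu',u\rangle .
$$
By (3), $\langle z'-z,u\rangle\le(1-\|z'\|)/n<0$. But $\langle z'-z,u\rangle\ge\|z'\|-1>0$, a contradiction.

**Subroutine 2.** Put $r=\|z\|^2$ and $B=\epsilon+\frac{n+1}ng=\epsilon+G(\nu,z)+\frac1n$. With $\beta=p_{n+1}/S_{n+1}=g/(nB)$, we have
$$
\mu'-\nu'=\frac n{n+1}(\mu-\nu)+\Big(\frac1{n+1}-\beta\Big)(x-\nu),\qquad \frac1{n+1}-\beta=\frac{\epsilon}{(n+1)B}.
$$
Thus $(n+1)Bz'=nBz-\nu+x$, and it suffices to show
$$
\|nBz-\nu\|\le(n+1)B-1 .
$$
The right side is positive because $B>1/n$. After squaring and using $\|\nu\|\le1$, it suffices that
$$
B\big((n+1)^2-n^2r\big)\ge2+2n\big(1-\langle\nu,z\rangle\big). \tag{4}
$$
The difference $(n+1)^2-n^2r-2n(2-r)$ is affine in $r$. It equals $(n-1)^2$ at $r=0$ and $1$ at $r=1$, so it is nonnegative. Also,
$$
(2-r)B\ \ge\ (2-r)G(\nu,z)+\epsilon+\tfrac1n\ \ge\ 1-\langle\nu,z\rangle+\tfrac1n .
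$$
These two facts give (4). ∎

### A.2 The Potential Function

For $\|\nu\|,\|z\|\le1$, let
$$
\begin{aligned}
F(s;\nu,z)&=\|\nu-sz\|^2+2s(1-\epsilon-s)\\
&=\|\nu\|^2+2s\big(1-\epsilon-\langle\nu,z\rangle\big)-(2-\|z\|^2)s^2 .
\end{aligned}
$$
This is a concave quadratic in $s$, and its maximizer over $s\ge g_0$ is $G(\nu,z)$. Define
$$
\Psi_n=\max_{s\ge g_0}F(s;\nu_n,z_n),\qquad Q_n=\ln\frac{S_n}{S_L}-a\ln\frac nL\qquad(n\ge L).
$$
With $\psi=(1-\epsilon)^2/2$, we have
$$
\psi\le\Psi_n\le5,\qquad \Psi_L\le1+\psi . \tag{5}
$$
The lower bound comes from taking $s=(1-\epsilon)/2\ge g_0$. The upper bound comes from $F\le1+4s-s^2$. The bound on $\Psi_L$ comes from $z_L=0$.

**Lemma A.1.** *If $\|\nu\|,\|z\|\le1$ and $s=G(\nu,z)$, then $\rho(s)+2\kappa s\langle\nu-sz,z\rangle\le a$.*

*Proof.* If $s=g_0$, we use $\langle\nu-sz,z\rangle\le1$. The left side is then at most
$$
a^2+2\kappa g_0=a^2+a(1-a)/2\le a .
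$$

If $s>g_0$, the definition of $G$ gives $\langle\nu-sz,z\rangle=1-y$, where $y=2s+\epsilon$. Also,
$$
\rho(s)-a=\frac{\epsilon(y-1)}{(1+\epsilon)(s+\epsilon)}=\frac{\kappa(1-\epsilon^2)(y-1)}{2(s+\epsilon)} .
$$
Since $4s(s+\epsilon)=y^2-\epsilon^2$,
$$
\rho(s)-a+2\kappa s(1-y)=\frac{\kappa(y-1)\big(1-\epsilon^2-4s(s+\epsilon)\big)}{2(s+\epsilon)}=-\frac{\kappa(y-1)^2(y+1)}{2(s+\epsilon)}\le0 .\qquad∎
$$

**Lemma A.2.** *In a feedback step $n$, the quantity $Q+\kappa\Psi$ increases by at most $2\kappa/(n(n+1))$ under Subroutine 1, and by at most $3074\,\kappa/n^2$ under Subroutine 2.*

*Proof.* Let $g=g_n$, $s=G(\nu',z')$ and $w=\nu'-sz'$. By (3), $\nu-sz=w-\Delta$, where
$$
\Delta=\frac1n\Big(sz'+\frac{g-s}{g+\epsilon}(x-\nu')\Big).
$$
Since $\Psi'=F(s;\nu',z')$ and $\Psi\ge F(s;\nu,z)$,
$$
\Psi'-\Psi\le\|w\|^2-\|w-\Delta\|^2\le2\langle w,\Delta\rangle\le\frac1n\Big(2s\langle w,z'\rangle+48|g-s|\Big).
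$$
The last inequality uses $\|w\|\le3$, $\|x-\nu'\|\le2$ and $g+\epsilon\ge1/4$.

We also have $|\rho(g)-\rho(s)|\le16\epsilon|g-s|\le16\kappa|g-s|$. Applying Lemma A.1 at $(\nu',z')$ now gives
$$
\kappa(\Psi'-\Psi)\le\frac{a-\rho_n+64\kappa|g-s|}{n}.
$$
On the other hand,
$$
Q'-Q=\ln\Big(1-\frac{1-\rho_n}{n+1}\Big)+(1-a)\ln\Big(1+\frac1n\Big)\le\frac{\rho_n-a}n+\frac{1-\rho_n}{n(n+1)} .
$$
Since $1-\rho_n\le1-a^2\le2\kappa$, adding the two bounds yields
$$
(Q'+\kappa\Psi')-(Q+\kappa\Psi)\le\frac{2\kappa}{n(n+1)}+\frac{64\kappa|g-s|}{n}. \tag{6}
$$

Under Subroutine 1, $g=s$, and the claim follows.

Under Subroutine 2, $|g-G(\nu,z)|\le1/n$. The fraction defining $G$ has a numerator of absolute value at most $2$ and a denominator in $[1,2]$. Together with (3), this gives
$$
|s-G(\nu,z)|\le\|\nu'-\nu\|+5\|z'-z\|\le\frac2n+\frac{45}n .
$$
Hence $|g-s|\le48/n$, and the right side of (6) is at most $(2+64\cdot48)\kappa/n^2=3074\,\kappa/n^2$. ∎

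### A.3 Proof of Lemma 3.1(b) and (c): Budget Constraint

In every step, $Q_{n+1}-Q_n=\ln(1+\rho_n/n)-a\ln(1+1/n)$. Since $(1+1/n)^{\rho_n}\le1+\rho_n/n\le1+1/n$,
$$
(\rho_n-a)\ln(1+1/n)\le Q_{n+1}-Q_n\le\kappa\ln(1+1/n). \tag{7}
$$

**Lower bound in (b).** A catch-up step does not decrease $Q$. A feedback step starts from $Q_n\ge-5\kappa$ and decreases $Q$ by at most $a-a^2\le\kappa$. As $Q_L=0$, induction gives $Q_n\ge-6\kappa$.

**Upper bound in (b).** Fix $n\ge L$. Let $m\in[L,n]$ be the smallest index such that steps $m,\dots,n-1$ are all feedback steps. There are two cases:

- $m=L$, so $Q_m=0$.
- Step $m-1$ is a catch-up step, so $Q_m\le-4\kappa$ by (7).

In both cases, (5) gives $Q_m+\kappa(\Psi_m-\Psi_n)\le\kappa$. Under Subroutine 1, Lemma A.2 therefore yields
$$
Q_n\le\kappa+\sum_{k\ge m}\frac{2\kappa}{k(k+1)}\le3\kappa .
$$

Under Subroutine 2, let $M=\max\{m,3075\}$. By (7) and $Q_m\le0$, we have $Q_k\le\kappa\ln3075\le9\kappa$ for $m\le k\le M$. This settles the case $n\le M$. If $n>M$, then (5) and Lemma A.2 give
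$$
Q_n\le9\kappa+5\kappa+3074\,\kappa\sum_{k\ge3075}k^{-2}\le15\kappa .
$$

**Part (c).** Recall that $S_L=\mathcal X(L,U)\,b$. If $\mathcal X(L,U)=L/U$, then $S_U\le US_L/L=b$, because $S_n/n$ is nonincreasing. Otherwise, part (b) gives $S_U\le e^{C\kappa}(U/L)^aS_L=b$. ∎

### A.4 Proof of Theorem 3.2: Competitive Ratio

Feasibility follows from Lemma 3.1(a) and (c). For $\tau^*\ge L$, we have $S_{\tau^*}\ge S_L=\mathcal X(L,U)\,b$. By Lemma 3.1(b),
$$
S_{\tau^*}\ge e^{-6\kappa}(\tau^*/L)^aS_L\ge e^{-(C+6)\kappa}(\tau^*/U)^ab .\qquad∎
$$

## B Proof of the Impossibility Result

### B.1 Proof of Lemma 3.3: Forced Growth

**The sequence.** Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Put $\omega=\sqrt a$ and $\theta=(1-\mathrm i\omega)/2$, so that $\bar\theta=1-\theta$. Let $x_1=\dots=x_m=(1+a)^{-1/2}$, and for $n\ge m$ let
$$
x_{n+1}=\frac{(n+\frac12)(1+\mathrm i\omega)}{n+\theta}\,\mu_n .
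$$
Then $\mu_{n+1}=\mu_n(n+\bar\theta)/(n+\theta)$, so $|\mu_n|=(1+a)^{-1/2}$ for all $n$. Since $|n+\theta|\ge n+\frac12$, we get $|x_{n+1}|\le1$. Moreover,
$$
\mu_{n+1}-\mu_n=\frac{\mathrm i\omega\mu_n}{n+\theta}=\frac{\mathrm i\omega\mu_{n+1}}{n+1-\theta}. \tag{8}
$$

**An identity.** Let $D_n=\sum_{i\le n}p_i(\mu_n-x_i)$ and $d_n=D_n/(\mathrm i\omega\mu_n)$. Then $d_m=0$, and the hypothesis says that $|d_n|\le\eta S_n$ for $n\in[m,N]$.

Since $x_{n+1}-\mu_{n+1}=n(\mu_{n+1}-\mu_n)$,
$$
D_{n+1}-D_n=\big((n+1)S_n-nS_{n+1}\big)(\mu_{n+1}-\mu_n).
$$
Divide by $\mu_{n+1}-\mu_n$, use (8), and take real parts. For $n\ge m$ this gives two expressions for the same number:
$$
K_n:=(n+1)S_n+\operatorname{Re}\big[(n+\theta)d_n\big]=nS_{n+1}+\operatorname{Re}\big[(n+1-\theta)d_{n+1}\big].
$$

**Growth of $K_n$.** Let $c=(1+a)/2$ and $m<n\le N$. Use the first expression for $K_n$ and the second for $K_{n-1}$. Both involve only $S_n$ and $d_n$, and
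$$
(n-c)K_n-(n+c)K_{n-1}=n\Big((1-a)S_n-\operatorname{Re}\big[(a+\mathrm i\omega)d_n\big]\Big).
$$
The right side is nonnegative, because $|a+\mathrm i\omega|\,\eta=\epsilon(1+a)=1-a$. Hence $K_n\ge\frac{n+c}{n-c}K_{n-1}$.

We claim that for $n\ge2$,
$$
\frac{n+c}{n-c}\ge\frac{n+1}{n}\Big(\frac n{n-1}\Big)^a . \tag{9}
$$
Let $f(t)=\ln\frac{n+t}{n-t}-\ln\frac{n+1}n-(2t-1)\ln\frac n{n-1}$ for $t\in[0,1]$. Then $f(1)=0$. Using $\ln\frac n{n-1}\ge\frac2{2n-1}$ and $n\ge2$,
$$
f'(t)\le\frac{2n}{n^2-1}-\frac4{2n-1}\le0 .
$$
So $f(c)\ge0$, which is (9).

Starting from $K_m=(m+1)S_m\ge0$ and multiplying over $n=m+1,\dots,N$, we obtain
$$
K_N\ge(N+1)(N/m)^aS_m .
$$
Finally, $|\theta|\le1$ gives $K_N\le(N+1)(1+\eta)S_N$. The lemma follows. ∎

### B.2 Proof of Theorem 3.4

Let $m$ be the value of $\tau^*$ in the statement, and take the sequence of Lemma 3.3 for this $m$. Run the algorithm for $U$ risk times. Its outputs do not depend on the horizon, so the run for any shorter horizon is distributed as a prefix of this run.

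Feasibility for each horizon in $[m,U]$ shows that the numbers $\mathbb E[p_i]$ satisfy the hypothesis of Lemma 3.3 with $N=U$. Therefore
$$
b\ \ge\ \mathbb E[S_U]\ \ge\ \frac{(U/m)^a}{1+\eta}\,\mathbb E[S_m].
$$
The sequence does not depend on the algorithm, so revealing it in advance does not affect the argument. ∎

## C Proof of Theorem 4.1: Consistency and Robustness

We have $\mathcal X(U,U)=1$, and $\mathcal X(L,U)$ is increasing in $L/U$. With Theorem 3.2, these facts give consistency and robustness.

Balance outside $[L,U]$ is Lemma 3.1(a). Since $S_L\le(L/U)^ab$, Lemma 3.1(b) gives $S_{\tau^*}\le e^{C\kappa}(\tau^*/U)^ab$ for $\tau^*>U$.

For the converse, apply Lemma 3.3 with $m=U$ to the numbers $\mathbb E[p_i]$, and use $\mathbb E[S_U]\ge\lambda b$. ∎

## D Proof of Theorem 5.1: Context-Blind Algorithms

Replacing each $p_i$ by its expectation changes nothing in (1), so we may assume the algorithm is deterministic. We have
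$$
\sum_{i\le n}p_i(x_i-\mu_n)=\sum_{i\le n}(p_i-S_n/n)\,x_i .
$$
The largest possible norm of this sum is $\sum_{i\le n}|p_i-S_n/n|$, attained with $x_i=\pm u$ for a unit vector $u$. This proves criterion (2).

The terms inside the absolute values in (2) sum to zero. Hence its left side is at least
$$
2\max_{m\le n}\Big(\frac{S_m}{S_n}-\frac mn\Big), \tag{10}
$$
with equality when the $p_i$ are nonincreasing.

Let $\varphi(s)=\max_{t\in[0,1]}(t^s-t)=(1-s)s^{s/(1-s)}$. This function is continuous and decreases strictly from $1$ to $0$ on $(0,1)$. So $a_0$ is the unique solution of $\varphi(a_0)=\epsilon/2$. The maximizer $t_0=a_0^{1/(1-a_0)}$ satisfies
$$
t_0+\epsilon/2=t_0^{a_0},\qquad t_0\le1/e,\qquad t_0^{-a_0}\le e .
$$

**Algorithm.** Choose the probabilities so that
$$
S_n=b\,(L/U)^{a_0}\min\{n/L,\ (n/L)^{a_0}\}.
$$
This is concave and strictly increasing in $n$, so the $p_i$ are positive and nonincreasing. Also $p_1\le b/L<1$ and $S_U=b$. For $n\ge L$ and $m\le n$, we have $S_m/S_n\le(m/n)^{a_0}$, so (10) is at most $\epsilon$. The algorithm is therefore feasible, with ratio $S_L/b=(L/U)^{a_0}$.

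**Impossibility.** Let $n_0=U$ and $n_{j+1}=\lfloor t_0n_j\rfloor$, and let $J$ be the last index with $n_J\ge L$. By (10), a feasible algorithm satisfies
$$
S_{n_{j+1}}\le(t_0+\epsilon/2)\,S_{n_j}=t_0^{a_0}S_{n_j}\qquad(j<J).
$$
Induction gives $n_j\ge Ut_0^{\,j}-2$. Since $n_{J+1}\le L-1$, it follows that $Ut_0^{J+1}\le L+1\le2L$. Hence
$$
S_L\le S_{n_J}\le t_0^{a_0J}\,b\le\Big(\frac{2L}{t_0U}\Big)^{a_0}b\le2e\,(L/U)^{a_0}\,b .
$$

**Comparison of exponents.** The inequality $\ln(1/a)\le(1-a)/\sqrt a$ gives $a^{a/(1-a)}\ge e^{-\sqrt a}$. Also $e^{\sqrt a}\le1+\sqrt a+a<2(1+a)$. Therefore
$$
\varphi(a)>\frac{1-a}{2(1+a)}=\frac\epsilon2=\varphi(a_0),
$$
and so $a<a_0$. ∎
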